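# The bicriteria approximation threshold for Euclidean k-means and k-median

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-means and $k$-median in Euclidean space of arbitrary dimension, with specified candidate facilities, when the algorithm may open $\beta k$ facilities and is compared with the best $k$. For every fixed $\beta$ above a large absolute constant, we give randomized polynomial-time algorithms with factor $1+2e^{-\beta}+\varepsilon$ for $k$-means and $1+(\sqrt3-1)e^{-\beta}+\varepsilon$ for $k$-median. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, both factors are optimal up to $\varepsilon$. The lower bounds hold for every $\beta\ge1$. The Euclidean threshold for small $\beta$, including $\beta=1$, remains open.

## 1 Introduction

Fix constants $p,q\ge1$. An instance consists of a finite multiset $J$ of clients and a finite set $F$ of candidate facilities, given by rational coordinates, and an integer $1\le k\le|F|$. The dimension and $k$ are part of the input. For nonempty $S\subseteq F$ put
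$$
\operatorname{cost}(S)=\sum_{j\in J}\min_{i\in S}\|j-i\|_q^p,\qquad \mathrm{OPT}_k=\min_{1\le|S|\le k}\operatorname{cost}(S).
$$
Euclidean $k$-means is the case $p=q=2$, and Euclidean $k$-median is $p=1$, $q=2$. A *$(\beta,\alpha)$-approximation* is a randomized polynomial-time algorithm that always opens at most $\beta k$ facilities and has expected cost at most $\alpha\,\mathrm{OPT}_k$.

In general metrics the threshold for $k$-median is $1+2/e$ [20]. The number comes from covering: a $1/e$ fraction of the clients is missed, and a missed client travels three times as far. We ask whether covering also gives the exact answer in Euclidean space. We prove that it does once $\beta$ is large. A fraction $e^{-\beta}$ is missed, and it is the *squared* distance of a missed client that triples.

**Theorem 1.1.** *There is an absolute constant $\beta_0$ such that, for all fixed $1\le p\le q\le2$, $\beta\ge\beta_0$ and $\varepsilon>0$, there is a $(\beta,\alpha)$-approximation with*
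$$
\alpha=1+(3^{p/q}-1)e^{-\beta}+\varepsilon .
$$

**Theorem 1.2.** *Fix $p,q\ge1$, $\beta\ge1$ and $\alpha<1+(3^{p/q}-1)e^{-\beta}$. If there is a $(\beta,\alpha)$-approximation, even just for instances with all coordinates in $\{0,1\}$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Corollary 1.3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and let $\beta\ge\beta_0$. With specified candidate facilities, the infimum of the factors achievable with $\beta k$ facilities is $1+2e^{-\beta}$ for Euclidean $k$-means and $1+(\sqrt3-1)e^{-\beta}$ for Euclidean $k$-median.*

For $\beta=1$, the lower bounds of Theorem 1.2 for $k$-median and $k$-means in $\ell_1$ and $\ell_2$ were known under the Johnson Coverage Hypothesis [10]. Theorem 1.1 of [20] gives a $(1+2/e+\varepsilon)$-approximation with $k$ facilities in every finite rational metric. Hence one threshold with no extra facilities also follows.

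**Corollary 1.4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The infimum approximation factor for $k$-median in $\ell_1$, with specified candidate facilities and at most $k$ of them open, is $1+2/e$.*

We do not determine the Euclidean threshold at $\beta=1$, and we give no new algorithm for that case. The constant $\beta_0$ from our proof is very large and has not been optimized. The lower bound uses the candidate set, so it does not apply when centers may be placed anywhere.

### 1.1 Historical context and method

Trading extra facilities for connection cost goes back to Lin and Vitter [18]. For Euclidean $k$-means, Aggarwal, Deshpande and Kannan [1] obtained a constant factor with $O(k)$ centers by adaptive sampling. Makarychev, Makarychev, Sviridenko and Ward [19] obtained factors that tend to one as $\beta$ grows.

For metric facility location, Jain, Mahdian and Saberi [15] extended the reduction of Guha and Khuller [14] to the lower-bound curve $(\beta,1+2e^{-\beta})$. Byrka and Aardal [6], building on Chudak and Shmoys [9], attained this curve for $\beta\ge1.678$. Lee and Shin [17] showed that Euclidean distances allow a small improvement on it. For a cardinality budget and large $\beta$, Corollary 1.3 identifies the Euclidean curve: the coefficient $2$ becomes $\sqrt3-1$.

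With $k$ facilities, Anand et al. [2] gave factor $3+\ln2+\varepsilon$ for Euclidean $k$-means. Byrka et al. [7, 8] reached $11/3+\varepsilon$ for Euclidean $k$-means and $1.71955$ for Euclidean $k$-median by iterative rounding, the framework also used in [20]. The NP-hardness factors of Cohen-Addad, Karthik and Lee [10] are $1.17$ and $1.07$, respectively.

Our algorithm is assembled from known tools:

- filtering and randomized opening [9, 18];
- correlated sampling, as in Broder [5] and Kleinberg and Tardos [16];
- the Frank–Wolfe method [13];
- Ball's theorem that Hilbert space has Markov type 2 with constant one [3].

The new step is to tune the rounding so that every loss in applying Ball's inequality is paid for by a gain in coverage. This removes the error term for each fixed large $\beta$.

The lower bound starts from Feige's covering construction [12] and transfers it to a sparse random family of axis-parallel lines. The transfer uses ideas from work on sparse random sets [11] and on subsampling constraint problems [4]. We prove the version we need directly.

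### 1.2 Proof overview

Opening facilities independently at $\beta$ times their LP rates misses a client's assigned unit with probability $e^{-\beta}$. The task is to serve the missed clients at $3^{p/q}$ times their fractional cost.

**A three-step walk.** From a client, move to one of its fractional facilities, then to a client of that facility, and then to one of that client's facilities. On average, the squared distance travelled is at most three times that of one step. If the endpoint is spread over a large opening mass, some endpoint at least as good as the average is very likely to be open.

**Paying for overlap.** The argument fails when the walk is concentrated, or when it returns to the client's own unit. Then many pairs of facilities share clients. If these facilities have similar loads, making them mutually exclusive improves coverage. If their loads differ, shifting opening rate between them improves coverage. Both gains grow with $\beta$, while the losses have absolute constants.

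**The lower bound.** Clients are points of a grid and facilities are axis-parallel lines. A few lines receive random labels from a hard covering instance. We remove the dependence on the labels one direction at a time. At the end, each grid point carries a fractional solution of the original instance.

**Organization.** Section 2 sets up the relaxation. Section 3 prepares the openings, and Section 4 proves the three-step inequality. Section 5 analyzes the rounding, and Section 6 completes the proof of Theorem 1.1. Section 7 proves Theorem 1.2 and can be read independently.

## 2 Preliminaries

In Sections 2–6 we assume $1\le p\le q\le2$. By Schoenberg's theorem [22], the metric $d(x,x')=\|x-x'\|_q^{q/2}$ embeds isometrically in Hilbert space. Put
$$
s=2p/q\in[1,2],\qquad c_{ij}=d(i,j)^s,\qquad \kappa=3^{s/2}.
$$
Thus $c_{ij}$ is the connection cost and $\kappa=3^{p/q}$. The embedding is used only in the analysis.

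### 2.1 The fractional solution

We minimize $\sum_{i,j}c_{ij}x_{ij}$ subject to $\sum_ix_{ij}=1$, $0\le x_{ij}\le y_i\le1$ and $\sum_iy_i\le k$. Write $y(A)=\sum_{i\in A}y_i$.

Split the facilities into polynomially many co-located pieces of positive mass, so that each client's nearest unit of opening is a set $F_j$ of whole pieces. From now on $F$ is the set of pieces and $k_0=y(F)\le k$. Selecting a piece opens its facility. Define
$$
V_j=\sum_{i\in F_j}y_ic_{ij},\qquad r_j=V_j^{1/s},\qquad \sigma_j=\sum_{i\in F_j}y_i(c_{ij}-V_j)_+,
$$
and put $L=\sum_jV_j\le\mathrm{OPT}_k$ and $\sigma=\sum_j\sigma_j$. Because $F_j$ is a nearest unit,
$$
c_{hj}\ge V_j\qquad(h\notin F_j).\tag{2.1}
$$

### 2.2 Two kinds of random layer

A *Poisson layer* with intensities $\mu_i$ selects each piece $i$ a Poisson number of times with mean $\mu_i$, independently. It misses a set $A$ with probability $e^{-\mu(A)}$.

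A *grouping* is a partition of $F$ into groups of mass at most one. Given a distribution $\mathcal D$ on groupings, a *grouped layer* first draws a grouping. Each group then independently selects at most one of its pieces, choosing $i$ with probability $y_i$. Put
$$
\xi_j(\mathcal D)=\mathbb E\sum_{G}y(G\cap F_j)^2\in[0,1],
$$
where the sum is over the groups. This quantity is linear in $\mathcal D$.

**Lemma 2.1.** *A grouped layer misses $F_j$ with probability at most $\exp(-1-\xi_j(\mathcal D)/3)$.*

*Proof.* Fix the grouping and let $Y=\sum_Gy(G\cap F_j)^2\le1$. Since $1-a\le e^{-a-a^2/2}$ on $[0,1]$, the miss probability is
$$
\prod_G\bigl(1-y(G\cap F_j)\bigr)\le e^{-1-Y/2}\le e^{-1}(1-Y/3).
$$
Now average over the grouping. ∎

## 3 Preparing the openings

The first random set gives every client a constant-factor guarantee. It also covers as well as a Poisson layer of the same expected size.

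**Lemma 3.1.** *One can sample a set $S_0$, using $2k_0$ selections in expectation, such that every client has $d(j,S_0)\le6r_j$ always and $\Pr[S_0\cap F_j=\emptyset]\le e^{-2}$. The distance bound is already achieved by at most $2k_0$ of the selections.*

*Proof.* The set $Q_j=\{i\in F_j:d(i,j)\le2r_j\}$ has mass at least $1/2$. Scan the clients in nondecreasing order of $r_j$, and accept $Q_j$ if it is disjoint from all sets accepted earlier. At most $2k_0$ sets are accepted.

Independently for each accepted set $Q$, select one piece, choosing $i$ with probability $\pi_i=y_i/y(Q)\le2y_i$. Set $\pi_i=0$ outside the accepted sets. Add a Poisson layer with intensities $2y_i-\pi_i$.

Each $Q_j$ meets an accepted $Q_v$ with $r_v\le r_j$, so $d(j,S_0)\le2r_j+4r_v\le6r_j$. The probability of missing $F_j$ is at most $e^{-\pi(F_j)}e^{-(2-\pi(F_j))}=e^{-2}$. ∎

Fix $S_0$ and put
$$
U=\{j:V_j>0,\ S_0\cap F_j=\emptyset\},\qquad W=\sum_{j\in U}V_j .
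$$
Averaged over $S_0$, we have $\mathbb EW\le e^{-2}L$.

Let $T\ge1$ be a constant integer. A *plan* consists of a distribution $\mathcal D$ on groupings and rates $z\in[0,2T]^F$ with $\sum_iy_iz_i=Tk_0$. For $j\in U$ it determines
$$
a_j=\sum_{i\in F_j}y_iz_i+\frac T3\,\xi_j(\mathcal D)\in[0,3T],\qquad u_j=V_je^{-a_j}.
$$
Define the total weight, the loads and the shared loads by
$$
\Psi=\sum_{j\in U}u_j,\qquad \ell_i=\sum_{j\in U:\,i\in F_j}u_j,\qquad A_{ih}=\sum_{j\in U:\,i,h\in F_j}u_j .
$$
Note that $\sum_iy_i\ell_i=\Psi$. Let $\lambda$ be a $y$-weighted median of the loads, chosen among their values. We measure imbalance and overlap by
$$
\Gamma=\sum_iy_i|\ell_i-\lambda|,\qquad \Omega=\sum_{i,h}y_iy_h\frac{A_{ih}^2}{\ell_i+\ell_h},
$$
omitting terms with zero denominator.

**Theorem 3.2.** *For every fixed $0<\eta\le1$, one can find in polynomial time a plan, with an efficiently samplable $\mathcal D$, such that*
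$$
\Psi+T\Gamma+\frac T3\,\Omega\le(e^{-T}+\eta)W.\tag{3.1}
$$

*Proof.* From any plan we construct a competing plan $(z^*,\mathcal D^*)$, with exponents $a_j^*$.

Set $z_i^*=2T$ if $\ell_i>\lambda$ and $z_i^*=0$ if $\ell_i<\lambda$. Since $\lambda$ is a median, the remaining pieces can be given a common rate in $[0,2T]$ that makes $\sum_iy_iz_i^*=Tk_0$. Then
$$
\sum_iy_i\ell_i(z_i^*-T)=\sum_iy_i(\ell_i-\lambda)(z_i^*-T)=T\Gamma .
$$

To sample from $\mathcal D^*$, give each $j\in U$ an independent exponential clock of rate $u_j$. Assign each piece $i$ to the earliest client $j$ with $i\in F_j$. The pieces assigned to one client form a group, and unassigned pieces are singletons. Every group has mass at most one. Assigned pieces $i,h$ lie in the same group with probability $A_{ih}/(\ell_i+\ell_h-A_{ih})$. This formula lets us compute $\xi_j(\mathcal D^*)$, and it gives $\sum_ju_j\xi_j(\mathcal D^*)\ge\Omega$. Hence
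$$
\sum_{j\in U}u_j(a_j^*-T)\ge T\Gamma+\frac T3\,\Omega.\tag{3.2}
$$

Start with $z\equiv T$ and singleton groups. While $\sum_ju_j(a_j^*-a_j)>\eta W$, replace the plan by its mixture with the competitor, giving the competitor weight $\eta/(9T^2)$. Along this segment the initial derivative of $\Psi$ is less than $-\eta W$, and its second derivative is at most $9T^2W$. Each step therefore lowers $\Psi$ by at least $\eta^2W/(18T^2)$. Since $0\le\Psi\le W$, the number of steps is bounded by a constant.

At termination,
$$
e^{-T}W=\sum_ju_je^{a_j-T}\ge\Psi+\sum_ju_j(a_j-T)\ge\Psi+\sum_ju_j(a_j^*-T)-\eta W .
$$
Now apply (3.2). ∎

## 4 A three-step inequality

The following is the case of Ball's theorem [3] that we use.

**Lemma 4.1.** *Let $(X,Y)$ be a random pair with finite support. Extend it to a Markov chain $X,Y,X',Y'$ in which $(X',Y)$ and $(X',Y')$ both have the law of $(X,Y)$. For any maps $f,g$ into a Hilbert space,*
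$$
\mathbb E\|f(X)-g(Y')\|^2\le3\,\mathbb E\|f(X)-g(Y)\|^2 .
$$

*Proof.* By summing over coordinates, we may take $f$ and $g$ real-valued. The operator $(Pg)(x)=\mathbb E[g(Y)\mid X=x]$ is a contraction between the two $L^2$ spaces. We have $\mathbb E f(X)g(Y)=\langle f,Pg\rangle$ and $\mathbb Ef(X)g(Y')=\langle f,PP^*Pg\rangle$. The right side minus the left side is therefore
$$
2\bigl(\|f\|^2+\|g\|^2-\langle f,(3P-PP^*P)g\rangle\bigr).
$$
The singular values of $3P-PP^*P$ have the form $3t-t^3$ with $0\le t\le1$, so they are at most $2$. The expression is nonnegative. ∎

## 5 Layered rounding

Let $\beta$ be large, and put $T=\lfloor(\beta-2)/3\rfloor$ and $T_1=\beta-2-2T\ge T$. Sample $S_0$ and compute the plan of Theorem 3.2. Then add the following layers, independently given $S_0$:

1. a Poisson layer $S_1$ with intensities $T_1y_i$;
2. a Poisson layer with intensities $z_iy_i$;
3. $T$ grouped layers, each drawing its own grouping from $\mathcal D$.

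Let $S$ be the union of all selections. Their expected number is $\beta k_0$, and piece $i$ is selected with probability at most $2\beta y_i$. The layer $S_1$ is independent of everything else.

Let $C_j=d(j,S)^s$, and let $\mathcal E_j$ be the event that no piece of $F_j$ is selected.

### 5.1 Reduction to missed clients

A client whose assigned distances vary gains from choosing the nearest of several selected pieces. We keep this gain to pay for later errors.

**Lemma 5.1.** *If $\beta$ exceeds an absolute constant, then*
$$
\mathbb EC_j\le V_j-\frac{\sigma_j}2+\mathbb E\bigl[(C_j-V_j)_+\mathbf 1_{\mathcal E_j}\bigr].
$$

*Proof.* Let $\mu(x)=y(\{i\in F_j:c_{ij}\le x\})$. Since $V_j$ is the mean cost on $F_j$,
$$
\sigma_j=\int_0^{V_j}\mu(x)\,dx=\int_{V_j}^\infty(1-\mu(x))\,dx .
$$
We integrate $\Pr[C_j>x]$ over $x$. The layer $S_1$ alone gives $\Pr[C_j>x]\le e^{-T\mu(x)}$.

If $C_j>x$ and $\mathcal E_j$ fails, then $S_1$ misses the pieces of $F_j$ of cost at most $x$, and some costlier piece of $F_j$ is selected. These two events are independent, so
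$$
\Pr[C_j>x,\ \neg\mathcal E_j]\le e^{-T\mu(x)}\min\{1,\,2\beta(1-\mu(x))\}.\tag{5.1}
$$
For large $\beta$ the right side is always at most $1-\mu(x)$. It is at most $(1-\mu(x))/10$ when $\mu(x)\ge1/2$.

Suppose $\mu(V_j)\ge1/2$. Since $1-e^{-T\mu}\ge0.9\mu$ on $[0,1]$, the integral over $x<V_j$ is at most $V_j-0.9\sigma_j$. The integral of (5.1) over $x\ge V_j$ is at most $\sigma_j/10$.

Suppose $\mu(V_j)<1/2$. Since $1-e^{-T\mu}\ge1.8\mu$ on $[0,1/2]$, the two integrals are at most $V_j-1.8\sigma_j$ and $\sigma_j$.

In both cases their sum is at most $V_j-\sigma_j/2$. What remains is $\int_{V_j}^\infty\Pr[C_j>x,\ \mathcal E_j]\,dx$, the last term of the lemma. ∎

### 5.2 The backup cost

Condition on $S_0$ throughout this subsection. For $j\in U$ let
$$
B_j=d\bigl(j,\ S_0\cup(S_1\setminus F_j)\bigr)^s .
$$
Then $C_j\le B_j\le36V_j$, and $B_j$ is independent of $\mathcal E_j$.

**Proposition 5.2.** *There is an absolute constant $C_0$ such that, whenever $T\ge4$,*
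$$
\sum_{j\in U}\frac{u_j}{V_j}\,\mathbb E(B_j-V_j)_+\le(\kappa-1)\Psi+C_0(\Gamma+\Omega+\sigma).
$$

*Proof.* Put $K=29^2$ and $H=190(K+2)+1$.

**Exposed clients.** Call $j\in U$ *exposed* if $d(j,S_0)>\tfrac32r_j$. Let $X$ be the set of exposed clients, and let $\Psi_0=\sum_{j\in U\setminus X}u_j$. For $1\le s\le2$ we have $\kappa-(3/2)^s\ge\sqrt3-3/2>1/5$. Hence
$$
\sum_{j\in U\setminus X}\frac{u_j}{V_j}\,\mathbb E(B_j-V_j)_+\le\Bigl(\kappa-1-\frac15\Bigr)\Psi_0.\tag{5.2}
$$

For $j\in X$ let $N_j=\{i\in F_j:d(i,j)\le\tfrac54r_j\}$. Put
$$
X_i=\{j\in X:i\in N_j\},\qquad \ell_i'=\sum_{j\in X_i}u_j\le\ell_i .
$$
Every $j\in X_i$ satisfies $r_j/4<d(i,S_0)\le29r_j/4$. Thus clients sharing a near piece have comparable scales:
$$
r_j^2\le Kr_v^2\qquad(j,v\in X_i).\tag{5.3}
$$

**Discarded mass.** Call a piece $i$ *regular* if $\ell_i\le2\lambda$ and $\ell_i'>\lambda/H$. If any piece is regular, then $\lambda>0$. For $j\in X$, let $R_j$ be the set of regular pieces in $N_j$, and let $e_j=1-y(R_j)$.

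A piece of $F_j\setminus N_j$ costs more than $\tfrac54V_j$, so $y(F_j\setminus N_j)\le4\sigma_j/V_j$. As $u_j\le V_j$, this gives
$$
\sum_{j\in X}u_j\,y(F_j\setminus N_j)\le4\sigma,\qquad \sum_iy_i(\ell_i-\ell_i')\le\Psi_0+4\sigma .
$$
If $\ell_i>2\lambda$, then $\ell_i'\le2|\ell_i-\lambda|$. If $\ell_i'\le\lambda/H$, then $(H-1)\ell_i'\le(\ell_i-\ell_i')+|\ell_i-\lambda|$. Adding the weight lost on far pieces to the sum of $y_i\ell_i'$ over irregular pieces, we obtain
$$
\sum_{j\in X}u_je_j\le8\sigma+2\Gamma+\frac{\Psi_0}{H-1}.\tag{5.4}
$$

**The walk.** Give $j\in X$ weight $m_j=u_j/r_j^2$. For regular $i$, put
$$
n_i=\sum_{v\in X_i}m_v,\qquad P_{ih}=\sum_{v\in X_i:\,h\in R_v}\frac{m_v}{n_i}\in[0,1].
$$
The number $\ell_i'/n_i$ is an average of $r_j^2$ over $X_i$. So (5.3) yields, for $v\in X_i$,
$$
\frac{m_v}{n_i}\le\frac{Ku_v}{\ell_i'},\qquad\text{and therefore}\qquad P_{ih}\le\frac{KA_{ih}}{\ell_i'}.\tag{5.5}
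$$
For $j\in X$ define a sub-probability measure on pieces by
$$
\nu_j(h)=y_h\sum_{i\in R_j}y_iP_{ih}\le y_h .
$$
We use three of its statistics:
$$
M_j=\sum_h\nu_j(h)\,d(j,h)^2,\qquad t_j=1-\nu_j(F\setminus F_j),\qquad \chi_j=\sum_h\frac{\nu_j(h)^2}{y_h}.
$$
They measure its length, the mass unavailable as a backup, and its concentration.

To bound the length, assume $X\ne\emptyset$ and complete each $R_j$ by a private dummy piece of mass $e_j$ located at $j$. Choose an exposed client with probability proportional to $m_j$, and then a piece of its completed set according to mass. Apply Lemma 4.1 to this pair. On the left side, discard the walks that visit a dummy. The result is
$$
\sum_{j\in X}m_jM_j\le3\sum_{j\in X}m_j\sum_{i\in R_j}y_i\,d(i,j)^2 .
$$
For $0\le x\le5/4$ we have $x^2\le1+\tfrac94(x^s-1)_+$. The inner sum is therefore at most $r_j^2(1+\tfrac94\sigma_j/V_j)$, and
$$
\sum_{j\in X}m_j(M_j-3r_j^2)\le7\sigma.\tag{5.6}
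$$

**Return and concentration.** For regular $i,h$ we have $\ell_i+\ell_h\le4\lambda<4H\ell_i'$. Together with (5.5), and with sums taken over regular pieces, this gives
$$
\sum_{j\in X}u_j\nu_j(R_j)\le\sum_{i,h}y_iy_hP_{ih}A_{ih}\le4KH\,\Omega .
$$
By Cauchy–Schwarz, $\chi_j\le\sum_{i\in R_j}\sum_hy_iy_hP_{ih}^2$. In the same way,
$$
\sum_{j\in X}u_j\chi_j\le\sum_{i,h}y_iy_h\,\ell_i'P_{ih}^2\le4K^2H\,\Omega .
$$
The missing mass of $\nu_j$ is
$$
1-\nu_j(F)=e_j+\sum_{i\in R_j}y_i\sum_{v\in X_i}\frac{m_v}{n_i}\,e_v .
$$
By (5.5), its $u$-weighted sum is at most $(K+1)\sum_ju_je_j$. Also $\nu_j(F_j\setminus R_j)\le e_j$. Consequently
$$
\sum_{j\in X}u_j(t_j+\chi_j)\le(K+2)\sum_{j\in X}u_je_j+8K^2H\,\Omega.\tag{5.7}
$$

**One exposed client.** For every set $A$ of pieces,
$$
\Pr[S_1\cap A=\emptyset]\le e^{-4y(A)}\le1-\nu_j(A)+\chi_j.\tag{5.8}
$$
If $\nu_j(A)\le1/2$, this follows from $y(A)\ge\nu_j(A)$. Otherwise Cauchy–Schwarz gives $y(A)\ge\nu_j(A)^2/\chi_j\ge1/(4\chi_j)$, and $e^{-1/\chi_j}\le\chi_j$.

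Apply (5.8) to $A=\{h\notin F_j:c_{hj}\le x\}$ and integrate over $V_j\le x\le36V_j$. By (2.1),
$$
\mathbb E(B_j-V_j)_+\le\sum_{h\notin F_j}\nu_j(h)(c_{hj}-V_j)+35V_j(t_j+\chi_j).
$$
The function $x\mapsto x^{s/2}$ is concave. Its tangent at $3r_j^2$ gives
$$
c_{hj}\le\kappa V_j+\gamma\,\frac{V_j}{r_j^2}\bigl(d(j,h)^2-3r_j^2\bigr),\qquad \gamma=\frac s2\,3^{s/2-1}\in(0,1].
$$
The measure $\nu_j$ has mass $1-t_j$ outside $F_j$. Substituting the tangent bound,
$$
\frac{u_j}{V_j}\,\mathbb E(B_j-V_j)_+\le(\kappa-1)u_j+\gamma m_j(M_j-3r_j^2)+38u_j(t_j+\chi_j).\tag{5.9}
$$

Sum (5.9) over $X$ and use (5.6), (5.7) and (5.4). The resulting coefficient of $\Psi_0$ is $38(K+2)/(H-1)=1/5$, which the saving in (5.2) cancels. Every other error term is an absolute multiple of $\Gamma$, $\Omega$ or $\sigma$. ∎

### 5.3 The total cost

Take $\beta$ large enough that Lemma 5.1 applies, $T\ge\max\{4,5C_0\}$ and $C_0e^{-2T}\le1/2$. These conditions involve only absolute constants.

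Given $S_0$, a client outside $U$ contributes nothing to the last term of Lemma 5.1: either $\mathcal E_j$ fails or $C_j=0$. For $j\in U$, independence of the layers and Lemma 2.1 give
$$
\Pr[\mathcal E_j\mid S_0]\le e^{-T_1-T}e^{-a_j}=e^{-T_1-T}\,u_j/V_j .
$$
Since $\kappa-1\ge\sqrt3-1$, we have $C_0\le(\kappa-1)T/3$. Proposition 5.2 and (3.1) now yield
$$
\begin{aligned}
\sum_j\mathbb E\bigl[(C_j-V_j)_+\mathbf 1_{\mathcal E_j}\mid S_0\bigr]
&\le e^{-T_1-T}\Bigl[(\kappa-1)\Bigl(\Psi+T\Gamma+\frac T3\,\Omega\Bigr)+C_0\sigma\Bigr]\\
&\le(\kappa-1)\bigl(e^{-T_1-2T}+\eta\bigr)W+\frac\sigma2 .
\end{aligned}
$$
Average over $S_0$, using $\mathbb EW\le e^{-2}L$ and $2+T_1+2T=\beta$. The term $\sigma/2$ cancels against Lemma 5.1, leaving
$$
\mathbb E\operatorname{cost}(S)\le\bigl(1+(\kappa-1)e^{-\beta}+2\eta\bigr)L.\tag{5.10}
$$

## 6 Implementation and completion

*Proof of Theorem 1.1.* Choose $\beta_0$ so that (5.10) holds for every parameter at least $\beta_0-1$. Fix a small $\eta>0$. If $k<\beta/\eta^3$, solve the instance by enumeration. Otherwise run Section 5 with parameter $\beta-\eta$.

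Condition on the earlier layers and, for a grouped layer, on its grouping. The number of selections in each layer is then a sum of independent Poisson or Bernoulli variables, and its mean does not depend on the conditioning. So the total has mean $(\beta-\eta)k_0$ and variance at most $\beta k$. By Chebyshev's inequality, it exceeds $\beta k$ with probability at most $\beta/(\eta^2k)\le\eta$.

In that event, return only the at most $2k$ selections of Lemma 3.1 that achieve the distance bound. They cost at most $36L$. Otherwise return $S$. The budget always holds, and the expected cost is at most
$$
\bigl(1+(\kappa-1)e^{-\beta+\eta}+38\eta\bigr)L .
$$
For small $\eta$ this is within the stated factor.

The algorithm solves one linear program, makes a constant number of plan updates, and samples a constant number of layers. Powers, exponentials and sampling probabilities are computed with polynomially many bits of precision. Every output of the rounding costs $O(L)$, so these approximations, including the resolution of near ties, change the bound by an arbitrarily small multiple of $L$. ∎

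## 7 The lower bound

Fix $\beta\ge1$ and put $\theta=e^{-\beta}$ and $\kappa=3^{p/q}$. Let $1/\eta$ be a large integer. Other notation is local to this section.

### 7.1 A covering gap

A Label Cover instance is a bipartite multigraph with a map $\pi_b:\Sigma\to\Sigma'$ on each edge $b$. A labeling satisfies $b$ if $\pi_b$ sends the label of its left endpoint to that of its right endpoint. We use the following consequence of the PCP theorem and parallel repetition [12, 21]. For every $\gamma>0$ there are constant alphabets for which it is NP-hard to distinguish biregular instances that can be fully satisfied from those in which no labeling satisfies more than a $\gamma$ fraction of the edges.

The next lemma is Feige's construction [12], with its soundness stated in Lagrangian form.

**Lemma 7.1.** *There is a constant $d$ for which the following problem is NP-hard. The input is a set $Z$, a multiset $\mathcal H$ of subsets of $Z$ of size at most $d$, and an integer $1\le k\le|Z|$. One must distinguish two cases.*

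- *Yes: some $k$ elements of $Z$ meet every member of $\mathcal H$.*
- *No: every $A\subseteq Z$ satisfies*
$$
\Pr_{e\in\mathcal H}[e\cap A=\emptyset]+\theta\,\frac{|A|}k\ge\theta(1+\beta)-\eta.\tag{7.1}
$$

*Proof.* Let $Z$ consist of the pairs $(u,a)$, where $u$ is a left vertex and $a\in\Sigma$. Let $k$ be the number of left vertices, and let $t$ be a large constant.

Choose a uniform right vertex, then $t$ independent uniform incident edges $b_1,\dots,b_t$ with left endpoints $u_1,\dots,u_t$, and a uniform map $\varphi:\Sigma'\to[t]$. Each outcome contributes to $\mathcal H$ the set
$$
\{(u_r,a):r\in[t],\ \varphi(\pi_{b_r}(a))=r\}.
$$
Its size is at most $d=t|\Sigma|$. A labeling that satisfies all edges meets every such set.

For soundness put $x=|A|/k$ and $A_u=\{a:(u,a)\in A\}$. We may assume $x\le1+\beta$, since (7.1) is otherwise immediate. If the sets $\pi_{b_r}(A_{u_r})$ are pairwise disjoint, the probability over $\varphi$ of missing $A$ is at least $(1-1/t)^{\sum_r|A_{u_r}|}$. By Jensen's inequality, this expression has mean at least $(1-1/t)^{tx}$. For large $t$, that is at least $e^{-x}-\eta/3$.

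Some list $A_{u_r}$ has more than $D$ elements with probability at most $t(1+\beta)/D$. Choose $D$ to make this at most $\eta/3$.

For a fixed pair of indices, the probability that both lists have at most $D$ elements and their projections intersect is at most $D^2\gamma$. To see this, label each left vertex uniformly from its list. Label each right vertex by projecting an independent draw from the list across a random incident edge. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $D^{-2}$ times the probability in question.

Choose $\gamma$ with $t^2D^2\gamma\le\eta/3$. The miss probability is then at least $e^{-x}-\eta$. Finally, $e^{-x}+\theta x\ge\theta(1+\beta)$ by convexity. ∎

### 7.2 Points and labeled lines

Put $n=|Z|$, $z=d^2/\eta+d$ and $\rho=\eta/(2nz)$. Let $m$ be a sufficiently large polynomial in the size of the covering instance.

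A *line* in direction $t\in[z]$ is a subset of $[m]^z$ obtained by fixing all coordinates except $t$. Write $\ell_t(x)$ for the line through $x$ in direction $t$. Represent $x$ by the indicator vector of $\{(r,x_r):r\in[z]\}$, and $\ell_t(x)$ by that of $\{(r,x_r):r\ne t\}$. A point and a line have Hamming distance one if they are incident, and at least three otherwise. Their connection cost is accordingly $1$ or at least $\kappa$.

All lines are candidate facilities. Independently, each line receives at most one label from $Z$, and each label has probability $\rho$. Put $\nu_v(\ell)=1/\rho$ if $\ell$ has label $v$, and $\nu_v(\ell)=0$ otherwise.

A *pattern* consists of a uniform $e\in\mathcal H$ and a uniform injection $\iota:e\to[z]$. The point $x$ is a client of weight
$$
m^{-z}\ \mathbb E_{e,\iota}\prod_{v\in e}\nu_v\bigl(\ell_{\iota(v)}(x)\bigr).
$$
Multiplying all weights by $m^z|\mathcal H|\,z!$ turns them into polynomially bounded integer multiplicities. The facility budget is $k'=\lfloor(1+\eta)K\rfloor$, where $K=k\rho zm^{z-1}$.

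We need the labels to look uniform to a certain family of functions. Put
$$
\tau=\frac\theta{kz},\qquad\zeta=\frac\eta{2zn},\qquad N=\bigl\lceil(\rho^{-d-1}/\zeta)^2\bigr\rceil .
$$
Fix a direction $t$ and $v\in Z$. A *table* $h$ specifies, for each direction $r\ne t$ and each $v'\in Z$, a function $h_{r,v'}$ of the coordinates other than $r$ and $t$, with values in $\{0,1,1/\rho\}$. On lines $\ell$ in direction $t$ define
$$
\Delta_h(\ell)=\mathbb E_{e,\iota}\Bigl[\mathbf 1\{v\in e,\ \iota(v)=t\}\prod_{v'\in e\setminus\{v\}}h_{\iota(v'),v'}(\ell)\Bigr]\in[0,\rho^{-d}].
$$
Let $\mathcal F_{t,v}$ consist of the functions $\min\{\tau,\frac1N\sum_{a=1}^N\Delta_{h^a}\}$, over all choices of $N$ tables. This family does not depend on the labels. It has at most $3^{Nznm^{z-2}}$ members.

**Lemma 7.2.** *With probability at least $0.99$, all of the following hold.*

1. *Each label occurs on at most $(1+\eta)\rho zm^{z-1}$ lines.*
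2. *For every pattern and every line $\ell$ whose direction is not in $\iota(e)$, the average of $\prod_{v\in e}\nu_v(\ell_{\iota(v)}(x))$ over $x\in\ell$ lies in $[1-\eta,1+\eta]$.*
3. *For all $t$, $v$ and $\phi\in\mathcal F_{t,v}$, the average of $(1-\nu_v)\phi$ over the lines in direction $t$ is at most $\zeta$.*

*Proof.* Each item follows from Hoeffding's inequality and a union bound. The first is a binomial estimate. In the second, different points of $\ell$ use disjoint sets of lines. The $m$ terms are thus independent, have mean one, and lie in $[0,\rho^{-d}]$. In the third, a fixed function fails with probability at most $\exp(-2\zeta^2\rho^2m^{z-1})$. This outweighs the size of the families once $m$ is a large multiple of $Nzn/(\zeta\rho)^2$. ∎

Assume these properties from now on. Since $z>d$, every pattern leaves a direction unused. Property 2 therefore shows that the total client weight lies in $[1-\eta,1+\eta]$.

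In the Yes case, open the lines whose labels belong to the cover. By property 1 there are at most $k'$ of them. Every client of positive weight lies on one, so the optimum is at most $1+\eta$.

### 7.3 Soundness

**Lemma 7.3.** *In the No case, every set $\mathcal A$ of at most $\beta k'$ lines leaves client weight at least $\theta-6\beta\eta$ uncovered.*

*Proof.* For $0\le t\le z$, let $w_v^t(\ell)=1$ if the direction of $\ell$ is at most $t$, and let $w_v^t(\ell)=\nu_v(\ell)$ otherwise. For a family $g=(g_v)_{v\in Z}$ of $\{0,1\}$-valued functions on lines, write $f_v=w_v^t(1-g_v)$ and define
$$
\Phi_t(g)=\mathbb E_{x,e,\iota}\prod_{v\in e}f_v\bigl(\ell_{\iota(v)}(x)\bigr)+\tau\sum_{v\in Z}\sum_{r=1}^z\mathbb E_x\,(w_v^tg_v)\bigl(\ell_r(x)\bigr).
$$

**Removing one direction of labels.** We claim that
$$
\min_g\Phi_t(g)\le\min_g\Phi_{t-1}(g)+\eta/z.\tag{7.2}
$$
Take a minimizer of $\Phi_{t-1}$ and keep its values in all directions other than $t$. A pattern uses direction $t$ at most once. The terms involving that direction therefore have the form
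$$
\sum_v\mathbb E_\ell\ \nu_v(\ell)\bigl[(1-g_v(\ell))D_v(\ell)+\tau g_v(\ell)\bigr]\ \ge\ \sum_v\mathbb E_\ell\ \nu_v\min\{D_v,\tau\}.
$$
Here $\ell$ ranges over lines in direction $t$. The function $D_v$ is the average of $m$ functions $\Delta_h$, one for each value of $x_t$. Each table $h$ is obtained by restricting the functions $f_{v'}$ to that value.

In $\Phi_t$ the factors $\nu_v$ in this direction are replaced by one. The best choice of $g$ there gives exactly $\sum_v\mathbb E_\ell\min\{D_v,\tau\}$, and all other terms are unchanged.

Sample $N$ values of $x_t$ independently, and let $\widetilde D_v$ be the corresponding average. By the variance bound, some sample satisfies
$$
\mathbb E_\ell|D_v-\widetilde D_v|\le\rho^{-d}/\sqrt N\le\rho\zeta .
$$
The function $\min\{\widetilde D_v,\tau\}$ belongs to $\mathcal F_{t,v}$, and $|1-\nu_v|\le1/\rho$. Property 3 gives $\mathbb E_\ell(1-\nu_v)\min\{D_v,\tau\}\le2\zeta$. Summing over $v$ proves (7.2).

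**The problem without labels.** For $x\in[m]^z$ put $\bar g_v(x)=\frac1z\sum_rg_v(\ell_r(x))$. A uniform injection from $e$ to $[z]$ is within total variation distance $d^2/z\le\eta$ of a uniform map. Hence
$$
\Phi_z(g)\ge\mathbb E_x\Bigl[\mathbb E_e\prod_{v\in e}(1-\bar g_v(x))+\frac\theta k\sum_v\bar g_v(x)\Bigr]-\eta .
$$
The bracket is the expectation of the left side of (7.1) when $A$ contains each $v$ independently with probability $\bar g_v(x)$. Combining this with (7.2), we obtain
$$
\Phi_0(g)\ge\theta(1+\beta)-3\eta\qquad\text{for every }g.
$$

**Returning to $\mathcal A$.** Take every $g_v$ to be the indicator of $\mathcal A$. The second term of $\Phi_0(g)$ is at most $\theta|\mathcal A|/K$.

The first term is the weight of the point–pattern pairs for which none of the lines $\ell_{\iota(v)}(x)$ belongs to $\mathcal A$. Such a point can still be covered by a line in a direction that the pattern does not use. By property 2, each line covers weight at most $2m^{1-z}$ in this way. The total is at most $2|\mathcal A|m^{1-z}\le\eta|\mathcal A|/K$.

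Since $|\mathcal A|\le\beta(1+\eta)K$, the uncovered weight is at least
$$
\theta(1+\beta)-3\eta-(\theta+\eta)\beta(1+\eta)\ge\theta-6\beta\eta.\qquad∎
$$

*Proof of Theorem 1.2.* With probability at least $0.99$, a Yes instance is mapped to one of optimum at most $1+\eta$. With the same probability, a No instance is mapped to one in which every set of at most $\beta k'$ facilities costs at least
$$
1-\eta+(\kappa-1)(e^{-\beta}-6\beta\eta).
$$
For small $\eta$ this exceeds $\alpha(1+\eta)^2$.

By Markov's inequality, the best of a constant number of runs of a $(\beta,\alpha)$-approximation costs at most $(1+\eta)\alpha$ times the optimum with probability at least $0.99$. Such an algorithm would distinguish the two cases of Lemma 7.1 in randomized polynomial time. ∎

Theorems 1.1 and 1.2 together prove Corollary 1.3. The case $p=q=\beta=1$ of Theorem 1.2, with the algorithm of [20], proves Corollary 1.4.
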